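# No Dwell-Time Threshold for Open Multi-agent Systems with Nonexpansive Resets over Signed Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order agents that join and leave an unweighted signed digraph of bounded size. Sekercioglu, Fontan and Dimarogonas showed that the synchronization errors are practically stable if their impulses are uniformly bounded and the average dwell time exceeds a graph-dependent threshold. We remove the threshold for all resets of the agents' states that are nonexpansive in the maximum norm. Suppose first that arrivals are independent: remaining agents keep their states, and newcomers start at values that do not depend on the network state. Then, under arbitrary switching, global uniform practical stability holds if and only if the impulses are uniformly bounded at synchronized states, and we give an explicit exponential rate. For general nonexpansive resets, the same criterion holds under every positive average dwell time, with an ultimate bound of optimal worst-case order as the dwell time vanishes. Finally, for finitely many modes and bounded independent arrivals, with no condition on the impulses, ultimate boundedness for all signals with one minimum dwell time implies it for every positive minimum dwell time. No connectivity is assumed.

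**Index Terms:** Open multi-agent systems, signed digraphs, dwell time, polyhedral Lyapunov functions.

## I. Introduction

The membership of an open multi-agent system (OMAS) changes while the system runs. Robots leave a team to recharge, and the users of a social platform come and go. Each such event disturbs the agreement reached so far, which raises the question of how often events may occur.

Gossiping in open populations was analyzed in [1]. Discrete-time stability results for contractive and paracontractive updates followed in [2], [3]. In continuous time, Xue *et al.* [4] described an OMAS as a switched system of varying dimension and adapted the average dwell-time method of [5] to it. Their lower bound on the dwell time remains in use, for instance in recent work on open robot formations [6].

Antagonism is usually modeled by negative edges [7]. Closed networks with time-varying signed graphs are treated in [8], and open networks with undirected signed graphs in [9]. The work closest to ours is [10], which builds on the edge-based analysis of [11] and allows signed digraphs with several leader groups. Its main result, [10, Theorem 5], gives practical stability when the error impulses are uniformly bounded and switching is slow enough.

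In this paper we show that the dwell-time threshold is unnecessary for networks of at most $N$ agents with nonexpansive resets. We prove three results, none of which requires connectivity.

1. For independent arrivals, we give a necessary and sufficient condition for uniform practical stability under arbitrary switching (Theorem 1). A bound on the impulses that is uniform in the state implies this condition. The decay rate is at least $k_1(24N)^{-N}$, where $k_1$ is the gain. In the worst case this is optimal up to a factor $\mathrm e^{O(N)}$.
2. For general nonexpansive resets, the same condition is necessary and sufficient under every positive average dwell time $\tau$ (Theorem 2). As $\tau\to0$, the worst-case ultimate bound has order $\tau^{-r}$, where $r$ is the largest Laplacian rank.
3. The condition may fail while the errors are still ultimately bounded. For finitely many modes and bounded independent arrivals, this weaker property holds either for all positive minimum dwell times or for none (Theorem 3). The theorem also covers mode-dependent average dwell times.

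On the technical side, we replace the quadratic Lyapunov functions of [10] by the maximum-norm distance to the Laplacian kernel. Such seminorms and their duals are known tools [12]. Theorem 1 uses the spreading argument familiar from time-varying consensus [13] and the lifting of signed graphs [14]. Here the argument must also handle arrivals and a kernel that changes with the mode. Theorem 3 borrows the use of faces of an invariant polytope from [15], [16]. It is also related to the equivalence of vanishing steps and bounded variation for finite matrix sets [17]. Our additional step is to show that limits of products keep their face when all durations are rescaled.

## II. Preliminaries

*Notation:* $|\cdot|$ is the maximum norm of a vector and the induced norm of a matrix. Distances refer to this norm, and $|\cdot|_1$ is its dual. The letters $c,c'$ denote positive constants that may change from one statement to the next.

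### A. Signed digraphs

An unweighted signed digraph on a finite set $\mathcal V$ is given by $a_{ij}\in\{0,\pm1\}$ with $a_{ii}=0$. If $a_{ij}\ne0$, there is an edge from $j$ to $i$, and we say that $i$ *listens to* $j$. The signed Laplacian is
$$(Lx)_i=\sum_j|a_{ij}|\,(x_i-a_{ij}x_j).$$
If the $k$th edge goes from $j$ to $i$, column $k$ of the incidence matrix $E$ has entry $1$ in row $j$, entry $-a_{ij}$ in row $i$, and zeros elsewhere. The in-incidence matrix $E_\odot$ keeps only the entry in row $i$. Then $L=E_\odot E^\top$, and $L_e=E^\top E_\odot$ is the edge Laplacian.

Let $\Pi_e$ be the spectral projector of $L_e$ at zero, with $\Pi_e=0$ if $L_e$ is invertible. The *synchronization error* of [10] is
$$\bar e=Cx,\qquad C:=(I-\Pi_e)E^\top .$$
We call the elements of $\mathcal K:=\ker L$ *synchronized states*. Depending on the graph, they describe trivial consensus, bipartite consensus or containment [10].

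### B. Switching signals

Let $\mathcal P$ be a set of modes. A switching signal $\sigma$ takes the value $\phi_l\in\mathcal P$ on the *visit* $[t_l,t_{l+1})$, where $0=t_0<t_1<\cdots$. Every bounded interval contains finitely many $t_l$. If there is a last visit, it is infinite. *Arbitrary switching* means that nothing more is assumed.

Let $\tau>0$ and let $n_0\ge0$ be an integer. The signal has *average dwell time* $\tau$ with chatter bound $n_0$ if each interval $(s,t]$ contains at most $n_0+(t-s)/\tau$ switches.

We also use a mode-dependent version. Fix a loopless digraph $\mathcal T$ of allowed transitions on $\mathcal P$. The class $\mathcal S(\tau,n_0)$ consists of the signals that follow $\mathcal T$ and satisfy, for each mode $\phi$ and each finite run of consecutive visits,
$$\#\{\text{visits to }\phi\}\le n_0+\frac{\text{total duration of these visits}}{\tau}.\tag{1}$$
In particular, $\mathcal S(\tau,0)$ is the class with *minimum dwell time* $\tau$.

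The transition-dependent dwell time $\tau_{\phi,\hat\phi}$ of [10] bounds the number of switches from $\hat\phi$ to $\phi$ in each interval by a constant plus $T_\phi/\tau_{\phi,\hat\phi}$, where $T_\phi$ is the time spent in $\phi$. Every signal in $\mathcal S(\tau,n_0)$ has this property with $\tau_{\phi,\hat\phi}=\tau$. For finite $\mathcal P$, summing over the transitions shows that the property implies a positive average dwell time.

## III. Model and Problem Formulation

Each mode $\phi$ is an unweighted signed digraph on a set of agents $\mathcal V_\phi$, with associated $L_\phi$, $C_\phi$ and $\mathcal K_\phi$. The following assumption holds throughout.

**Assumption 1.** Every mode has at most $N$ agents and in-degrees at most $d$, where $1\le d\le N$.

Absent agents are assigned the state zero, and $D_\phi$ sets all entries outside $\mathcal V_\phi$ to zero. With the control law of [10] and a gain $k_1>0$, the closed loop is
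$$\dot x=-k_1L_{\sigma(t)}x,\qquad x(t_l)=g_l\big(x(t_l^-)\big),\qquad \bar e(t)=C_{\sigma(t)}x(t).\tag{2}$$
The resets $g_l:\mathbb R^{\mathcal V_{\phi_{l-1}}}\to\mathbb R^{\mathcal V_{\phi_l}}$ are *nonexpansive* if $|g_l(x)-g_l(y)|\le|x-y|$. For example, remaining agents may keep their states while each newcomer starts at a signed average or a median of other states, plus an offset. We speak of *independent arrivals* in the special case
$$g_l(x)=D_{\phi_l}x+w_l,\tag{3}$$
where $w_l$ is a given vector supported on the newcomers $\mathcal V_{\phi_l}\setminus\mathcal V_{\phi_{l-1}}$. We write $b:=\sup_l|w_l|$ and call the system *unforced* if $b=0$.

**Definition 1.** For a given signal and given resets, system (2) is *globally uniformly practically stable* (GUPS) if there are $\beta\in\mathcal{KL}$ and $\epsilon\ge0$ such that
$$|\bar e(t)|\le\beta(|\bar e(s)|,t-s)+\epsilon$$
for all $t\ge s\ge0$ and all initial states $x(s)$. It is *ultimately bounded* if there is $\epsilon\ge0$ such that $\limsup_{t\to\infty}|\bar e(t)|\le\epsilon$ for all $x(0)$.

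In [10], the jumps are written as $\bar e(t_l)=\Xi_l\bar e(t_l^-)+\Phi_l$, where the 0–1 matrix $\Xi_l$ deletes entries and inserts zeros. The graphs are weakly connected, opposite edges have equal signs, and the initial graph has a directed spanning tree. Theorem 5 of [10] asserts GUPS if the impulses $\Phi_l$ are uniformly bounded and
$$\tau_{\phi,\hat\phi}\ge\frac{\lambda_{\max}(P_\phi)}{k_1}\ln\Big(1+2\frac{\lambda_{\max}(P_\phi)}{\lambda_{\min}(P_{\hat\phi})}\Big),\tag{4}$$
where $P_\phi$ solves a Lyapunov equation for the edge Laplacian of mode $\phi$.

Our goal is to remove (4). Since $\Phi_l$ is a function of $x(t_l^-)$, we also weaken the bound on it, by evaluating it only at synchronized states:
$$\Delta:=\sup_{l\ge1}\ \sup_{z\in\mathcal K_{\phi_{l-1}}}|C_{\phi_l}g_l(z)|.\tag{5}$$
At such states $\bar e(t_l^-)=0$, by Lemma 1 below, so $\Phi_l=C_{\phi_l}g_l(z)$. Hence any bound on $\Phi_l$ that holds for all states also bounds $\Delta$.

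**Remark 1.** Our results concern the agents' dynamics (2). We make no claim about the error equations of [10] viewed as an abstract system with freely chosen impulses, whose solutions need not come from nonexpansive resets. The content of Definition 1 is that $\epsilon$ does not depend on the initial state. Indeed, for independent arrivals, Lemma 1 gives $|\bar e(t)|\le4\max\{|x(0)|,b\}$ for every signal.

## IV. Polyhedral Lyapunov Functions for Directed Signed Laplacians

Define $V_\phi(x):=\operatorname{dist}(x,\mathcal K_\phi)$, and write $V(t):=V_{\sigma(t)}(x(t))$ along solutions. By duality,
$$V_\phi(x)=\max\{p^\top x:\ p\in\mathbb R^{\mathcal V_\phi},\ p\perp\mathcal K_\phi,\ |p|_1\le1\}.\tag{6}$$
For a single mode, whose index we omit, the basic facts are as follows.

**Lemma 1.** We have $|\mathrm e^{-tL}|\le1$ for $t\ge0$, and $\mathrm e^{-tL}$ converges exponentially to the projector $\Pi$ onto $\mathcal K$ along $\operatorname{im}L$. The function $V$ is nonincreasing along the flow. Moreover, $C=E^\top(I-\Pi)$, $\ker C=\mathcal K$, and
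$$|Lx|/d\le|Cx|\le4V(x).\tag{7}$$

*Proof.* The matrix $Q=I-L/d$ has norm one, and
$$\mathrm e^{-tL}=\sum_{m\ge0}\mathrm e^{-dt}\frac{(dt)^m}{m!}Q^m.\tag{8}$$
So the flow is nonexpansive. It fixes $\mathcal K$ pointwise, and therefore does not increase $V$. By Gershgorin's theorem, the nonzero eigenvalues of $L$ have positive real parts. A zero eigenvalue is semisimple because the flow is bounded. This proves the convergence, and $|\Pi|\le1$.

From $L_eE^\top=E^\top L$ we get $(sI-L_e)^{-1}E^\top=E^\top(sI-L)^{-1}$. Integrating around $s=0$ gives $\Pi_eE^\top=E^\top\Pi$. Thus $C=E^\top(I-\Pi)$ and $E_\odot C=L$, so $\ker C=\mathcal K$. The bounds $|C|\le4$ and $|E_\odot|\le d$ give (7). ∎

The next statement gives strict decrease however fast the network changes.

**Proposition 1.** Consider the unforced system (2)–(3) under arbitrary switching, and assume that
$$D_{\phi_l}\mathcal K_{\phi_{l-1}}\subseteq\mathcal K_{\phi_l}\quad\text{for all }l\ge1.\tag{9}$$
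Let $\delta:=(24d)^{-N}$. Then $V\big(t+N/(k_1d)\big)\le(1-\delta)V(t)$ for all $t$.

*Proof.* Rescale time so that $k_1=1$. Put $T=t+N/d$ and assume $V(T)>0$. Let $p(0)$ attain the maximum (6) for $x(T)$, so that $|p(0)|_1=1$. With $\Psi$ the transition matrix, define
$$p(s)=\Psi(T,T-s)^\top p(0),\qquad 0\le s\le N/d.$$
By (9), $p(s)\perp\mathcal K_{\sigma(T-s)}$. Therefore
$$V(T)=p(N/d)^\top x(t)\le|p(N/d)|_1V(t).$$
The loss $\ell(s):=1-|p(s)|_1$ is nondecreasing, because transition matrices have norm at most one. It suffices to derive a contradiction from $\ell(N/d)<\delta$.

*A signed random walk.* Consider a walk on pairs $(i,\varsigma)$ of an agent and a sign, which at time $s$ uses the graph $\sigma(T-s)$. It starts at $(i,\operatorname{sign}p_i(0))$ with probability $|p_i(0)|$. For each $j$ to which $i$ listens, it jumps from $(i,\varsigma)$ to $(j,a_{ij}\varsigma)$ at rate one. It is killed when it crosses the arrival time of its current agent, and makes no further jumps.

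Let $m_s(i,\varsigma)$ be the probability that the walk is at $(i,\varsigma)$ at time $s$. Then $p_i(s)=m_s(i,+)-m_s(i,-)$, since both sides obey $dp/ds=-L^\top p$ and have the same initial values and resets. Hence
$$\ell(s)=\Pr(\text{killed by time }s)+2\sum_i\min\{m_s(i,+),m_s(i,-)\}.\tag{10}$$

We use two elementary facts. First, given the past, the probability of no jump during a time $h$ is at least $\mathrm e^{-dh}$. Second, if finitely many nonnegative numbers sum to at least $\mu>0$, then for some $n\ge1$ there are $n$ of them that are each at least $2^{-n}\mu$. Otherwise the $n$th largest would be below $2^{-n}\mu$ for every $n$, and the sum would be below $\mu$.

*Spreading.* Let $\eta=1/(6d)$. For $k=0,\dots,N$ we construct a set of pairs $\mathcal A_k$ such that
$$\#\mathcal A_k\ge k+1,\qquad m_{k/d}(a)\ge\eta^k2^{-\#\mathcal A_k}\quad\text{for all }a\in\mathcal A_k.\tag{11}$$
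The second fact provides $\mathcal A_0$.

Given $\mathcal A=\mathcal A_k$ with $k<N$, let $\mu=\eta^k2^{-\#\mathcal A}$. Since $1\le\#\mathcal A\le2N$, we have $\mu\le1/2$ and $\eta\mu\ge\delta$. By (10), $\mathcal A$ contains no agent with both signs. Moreover, every agent in $\mathcal A$ is present throughout the window $[k/d,(k+1)/d]$. Otherwise the walk would be killed with probability at least $\mu/\mathrm e>\delta$.

We claim that, at the end of the window, the walk is dead or outside $\mathcal A$ with probability at least $2\eta\mu$.

- *Case 1: at every time in the window, some possible jump leads from $\mathcal A$ to its complement.* Consider the event that the walk makes exactly one jump in the window, and that this jump leaves $\mathcal A$. Its density with respect to the jump time is at least $\mu/\mathrm e$. Its probability is thus at least $\mu/(\mathrm ed)\ge2\eta\mu$.
- *Case 2: at some time $s$ in the window, no such jump is possible.* Put $y_i=\varsigma$ for $(i,\varsigma)\in\mathcal A$, and $y_i=0$ for the other agents. In mode $\sigma(T-s)$, the agents of $\mathcal A$ listen only to each other, with $y_j=a_{ij}y_i$ whenever such an $i$ listens to $j$. They form an autonomous subsystem at equilibrium. Hence $z=\Pi y$ agrees with $y$ on these agents, and $|z|\le1$. Then $0=p(s)^\top z\ge2m_s(\mathcal A)-1$. So the walk is dead or outside $\mathcal A$ at time $s$ with probability at least $1/2$. It is so at the end of the window with probability at least $1/(2\mathrm e)\ge2\eta\mu$.

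The probability of death is below $\delta\le\eta\mu$, so the pairs outside $\mathcal A$ carry mass at least $\eta\mu$ at the end of the window. For some $n\ge1$, there are $n$ of them with mass at least $2^{-n}\eta\mu$ each. Every pair in $\mathcal A$ retains mass at least $\mu/\mathrm e\ge\eta\mu$. Adding the $n$ new pairs to $\mathcal A$ gives (11) for $k+1$.

Finally, $\mathcal A_N$ has more than $N$ elements, so it contains an agent with both signs. By (10) and (11), $\ell(N/d)\ge2\eta^N4^{-N}=2\delta$, a contradiction. ∎

For a constant signal, Proposition 1 and (7) give $\delta V(x)\le|x-\mathrm e^{-(N/d)L}x|\le(N/d)|Lx|\le N|Cx|$. Consequently, in every mode,
$$V_\phi(x)\le\kappa|C_\phi x|,\qquad\kappa:=N(24d)^N.\tag{12}$$

For general resets we need the decrease during a single short visit.

**Proposition 2.** There is $c\in(0,1)$, depending only on $N$, such that every mode with $\operatorname{rank}L\le r$ satisfies
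$$V(\mathrm e^{-hL}x)\le(1-ch^r)V(x),\qquad0<h\le1.$$

*Proof.* If $L=0$ then $V=0$, so we may assume $\operatorname{rank}L=r\ge1$. Up to relabeling there are finitely many graphs, so constants may depend on the graph. After scaling $x$ and subtracting an element of $\mathcal K$, assume $V(x)=|x|=1$. Put $\zeta=1-V(\mathrm e^{-hL}x)$.

Let $f$ be the number of vertices of the polytope in (6). Among the $rf+1$ instants $jh/(rf)$, $0\le j\le rf$, there are $r+1$ at which the same vertex $p$ attains $V(\mathrm e^{-sL}x)$. At these instants, $y(s):=1-p^\top\mathrm e^{-sL}x$ lies in $[0,\zeta]$.

A divided difference of $y$ of order $m\le r$ on these instants is $O(\zeta h^{-m})$. It equals $y^{(m)}(\xi)/m!$ for some $\xi\in[0,h]$. Since $|y^{(m+1)}|\le|L|^{m+1}$, we obtain
$$|y^{(m)}(0)|=O(\zeta h^{-r}+h),\qquad0\le m\le r.$$

Let $\chi(s)=\sum_{m=0}^r\chi_ms^m$ be the characteristic polynomial of $-L$ on $\operatorname{im}L$. By Lemma 1, $\chi_0\ne0$ and $\chi(-L)x\in\mathcal K$. As $p\perp\mathcal K$, it follows that $\sum_m\chi_my^{(m)}(0)=\chi_0$. Thus $1\le c'(\zeta h^{-r}+h)$, which gives $\zeta\ge h^r/(2c')$ for $h\le1/(2c')$. Since $\zeta$ is nondecreasing in $h$, a smaller constant works on all of $(0,1]$. ∎

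## V. Main Results

### A. Uniform practical stability

For independent arrivals, no restriction on the switching is needed.

**Theorem 1.** Consider the OMAS (2) under Assumption 1, with independent arrivals (3) and an arbitrary switching signal. The following are equivalent:

(i) the system is GUPS;

(ii) $\Delta<\infty$;

(iii) the inclusions (9) hold and $\sup_l|C_{\phi_l}w_l|<\infty$.

In that case, for all $t\ge s\ge0$,
$$|\bar e(t)|\le8\kappa\,\mathrm e^{-\lambda(t-s)}|\bar e(s)|+\min\{4b,\,c\Delta\},\tag{13}$$
where $c$ depends only on $N$ and
$$\lambda=\frac{k_1d}{N(24d)^N}\ge k_1(24N)^{-N}.$$

*Proof.* (i)⇒(ii). Start at time $t_{l-1}$ from $z\in\mathcal K_{\phi_{l-1}}$. The initial error is zero, and the state is constant until $t_l$. Hence $|C_{\phi_l}g_l(z)|\le\epsilon$.

(ii)⇒(iii). The affine map $z\mapsto C_{\phi_l}(D_{\phi_l}z+w_l)$ is bounded on the subspace $\mathcal K_{\phi_{l-1}}$, so its linear part vanishes there. Since $\ker C_{\phi_l}=\mathcal K_{\phi_l}$, this is (9). Taking $z=0$ bounds $|C_{\phi_l}w_l|$.

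(iii)⇒(i). Under (iii) we have $\Delta=\sup_l|C_{\phi_l}w_l|<\infty$, so it suffices to prove (13). Write $x=x^0+x^w$, where $x^0$ is unforced and $x^w(s)=0$. By Proposition 1,
$$V_{\sigma(t)}(x^0(t))\le(1-\delta)^{\lfloor k_1d(t-s)/N\rfloor}V(s)\le2\mathrm e^{-\lambda(t-s)}V(s).$$
With (7) and (12), this gives the first term of (13).

The two summands in (3) have disjoint supports, and the flow is nonexpansive. Hence $|x^w(t)|\le b$, and $x^w$ contributes at most $4b$ to the error.

To obtain the bound $c\Delta$, consider the seminorm $w\mapsto|C_{\phi_l}w|$ on the vectors supported on the newcomers. Up to relabeling, only finitely many such seminorms occur. Therefore $w_l=w_l'+z_l$, with both terms supported on the newcomers, $z_l\in\mathcal K_{\phi_l}$, and $|w_l'|\le c'\Delta$ for some $c'=c'(N)$. By (9), the response to the $z_l$ remains in $\mathcal K_{\sigma(t)}$ and produces no error. The response to the $w_l'$ contributes at most $4c'\Delta$. ∎

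When newcomers use the states of other agents, any positive average dwell time is enough.

**Theorem 2.** Consider the OMAS (2) under Assumption 1, with nonexpansive resets and a signal with average dwell time $\tau>0$ and chatter bound $n_0$. The system is GUPS if and only if $\Delta<\infty$. In that case, let $r\in\{1,\dots,N\}$ bound the ranks of all $L_\phi$, and let $\theta=\min\{1,k_1\tau\}$. Then
$$|\bar e(t)|\le c\,\mathrm e^{-c'k_1\theta^{r-1}(t-s)}|\bar e(s)|+c\,\theta^{-r}\Delta\tag{14}$$
for all $t\ge s\ge0$, where $c,c'$ depend only on $N$ and $n_0$.

*Proof.* Necessity follows as in Theorem 1. For sufficiency, let $z$ be a point of $\mathcal K_{\phi_{l-1}}$ nearest to $x(t_l^-)$. By nonexpansiveness and (12),
$$V(t_l)\le|g_l(x(t_l^-))-g_l(z)|+V_{\phi_l}(g_l(z))\le V(t_l^-)+\kappa\Delta.$$
A window of length $\theta/k_1\le\tau$ contains at most $n_0+1$ switches. It therefore contains a switch-free interval of length $\theta/(k_1(n_0+2))$. By Proposition 2,
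$$V(t+\theta/k_1)\le(1-a)V(t)+(n_0+1)\kappa\Delta,\qquad a:=c\Big(\frac{\theta}{n_0+2}\Big)^r,$$
with $c$ the constant of that proposition. Iterating, and allowing for a last incomplete window,
$$V(t)\le(1-a)^{\lfloor k_1(t-s)/\theta\rfloor}V(s)+(1+1/a)(n_0+1)\kappa\Delta.$$
Now (7) and (12) give (14). ∎

**Remark 2.** For nonexpansive resets, Theorem 2 contains [10, Theorem 5], with the impulse bound understood to hold for all states. The condition $\Delta<\infty$ is restrictive. It fails, for example, when an independent newcomer starts listening to a cooperative network with a spanning tree. Since it is necessary, no dwell time yields GUPS in such cases.

### B. Ultimate boundedness

We now drop the condition $\Delta<\infty$, so $V$ may increase at switches. Let $\mathcal P$ be finite. We regard all $L_\phi$ as matrices on $X=\mathbb R^{\cup_\phi\mathcal V_\phi}$, padded with zeros, while $\mathcal K_\phi$ still consists of vectors supported on $\mathcal V_\phi$. For nonempty $S\subseteq\mathcal P$, put
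$$\mathcal K_S=\bigcap_{\phi\in S}\mathcal K_\phi,\qquad\|A\|_S=\max_{|x|\le1}\operatorname{dist}(Ax,\mathcal K_S).$$
This is a seminorm with $\|A\|_S\le|A|$. If $A$ fixes $\mathcal K_S$ pointwise, then $\operatorname{dist}(Ax,\mathcal K_S)\le\|A\|_S\operatorname{dist}(x,\mathcal K_S)$.

**Lemma 2.** Consider an unforced solution with infinitely many switches, and let $S$ be the set of modes visited infinitely often. If $\bar e(t)\to0$, then $\operatorname{dist}(x(t),\mathcal K_S)\to0$.

*Proof.* Suppose first that $V(t_l)\le\zeta$ for all $l$. Let $G_l=D_{\phi_l}\cdots D_{\phi_0}$, $Z_{-1}=X$, and
$$Z_l=\{z\in X:\ G_jz\in\mathcal K_{\phi_j}\text{ for all }j\le l\},\qquad\rho_l=\operatorname{dist}(x(0),Z_l).$$
Take $z\in Z_{l-1}$ nearest to $x(0)$. The solution starting at $G_0z$ equals $G_lz$ at time $t_l$. By nonexpansiveness,
$$\operatorname{dist}(G_lz,\mathcal K_{\phi_l})\le\zeta+\rho_{l-1}.$$
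The left side is a seminorm of $z\in Z_{l-1}$ with null space $Z_l$. The $G_l$ are coordinate projections, so only finitely many triples $(Z_{l-1},G_l,\phi_l)$ are possible. Hence $\rho_l\le\rho_{l-1}+c(\zeta+\rho_{l-1})$, with $c$ depending only on $\mathcal P$.

We have $\rho_l=\rho_{l-1}$ unless the dimension of $Z_l$ drops, which happens at most $\dim X$ times. So some $z\in\bigcap_lZ_l$ satisfies $|x(0)-z|\le c'\zeta$. The solution starting at $G_0z$ equals $G_lz$ throughout the $l$th visit. It is eventually constant, because $G_l$ is, and its final value lies in $\mathcal K_S$. Thus $\limsup_t\operatorname{dist}(x(t),\mathcal K_S)\le c'\zeta$. By (12), starting the argument at a late switching instant makes $\zeta$ arbitrarily small. ∎

The matrices on $X$ with $|A|\le1$ form a polytope $\mathcal B$. Fix finitely many linear inequalities that define it. For $A,B\in\mathcal B$, write $A\preceq B$ if every inequality active at $B$ is active at $A$. Write $A\sim B$ if also $B\preceq A$. The number $n_{\mathcal B}$ of equivalence classes is finite.

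**Lemma 3.** For matrices in $\mathcal B$, the following hold.

(i) If $A\preceq B$ and $A'\preceq B'$, then $AA'\preceq BB'$.

(ii) If $A\preceq B$ and $\|B\|_S=1$, then $\|A\|_S=1$.

(iii) If $A_j\to A$, then $A\preceq A_j$ for large $j$.

(iv) $\mathrm e^{-hL_\phi}\sim\mathrm e^{-h'L_\phi}$ for all $h,h'>0$.

*Proof.* The relation $A\preceq B$ holds exactly when $B+\zeta(B-A)\in\mathcal B$ for some $\zeta>0$. Equivalently, $B=\omega A+(1-\omega)R$ for some $\omega\in(0,1)$ and $R\in\mathcal B$. Multiplying two such decompositions gives (i), and the triangle inequality gives (ii). Strict inequalities persist near $A$, which gives (iii). By (8), an inequality is active at $\mathrm e^{-hL_\phi}$ exactly when it is active at every $Q^m$. This condition does not depend on $h>0$, which gives (iv). ∎

We can now transfer ultimate boundedness from slow switching to fast switching.

**Theorem 3.** Let $\mathcal P$ be finite, let $\mathcal T$ be any transition digraph, and let $n_0\ge0$ be an integer. Suppose that, for some $\tau_0>0$, each $\sigma\in\mathcal S(\tau_0,2n_0)$ makes (2) ultimately bounded for at least one sequence of independent arrivals.

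Then for every $\tau>0$ there is a constant $c$ with the following property. For every $\sigma\in\mathcal S(\tau,n_0)$ and all independent arrivals with $b<\infty$, each solution satisfies
$$|\bar e(t)|\le4b+\rho(t),\qquad\rho(t)\to0,\qquad\int_0^\infty\rho(t)\,dt\le c\,|x(0)|\tag{15}$$
for some function $\rho\ge0$. In particular, taking $n_0=0$, ultimate boundedness for all signals with one minimum dwell time implies it for all signals with any positive minimum dwell time.

*Proof.* Rescale time so that $k_1=1$. Unforced solutions are differences of forced ones, and they can be multiplied by arbitrary scalars. The hypothesis therefore implies that
$$\bar e(t)\to0\quad\text{for all unforced solutions with }\sigma\in\mathcal S(\tau_0,2n_0).\tag{16}$$

A *word* $u=(\psi_1,h_1)\cdots(\psi_m,h_m)$ is a finite sequence of visits, with modes $\psi_i$ following $\mathcal T$ and durations $h_i\in(0,\infty)$. Its matrix is
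$$M(u)=\mathrm e^{-h_mL_{\psi_m}}D_{\psi_m}\cdots\mathrm e^{-h_1L_{\psi_1}}D_{\psi_1}\in\mathcal B.$$
The word $\alpha u$ is obtained by multiplying all durations by $\alpha>0$. Let $\Sigma(u,x)$ be the sum of the values of $V$ at the beginnings of the visits of $u$, along the unforced solution starting at $D_{\psi_1}x$.

Let $\mathcal W(S,\tau)$ be the set of words with modes in $S$ that satisfy (1) on every run. Their matrices, and all limits of these matrices, fix $\mathcal K_S$ pointwise. We prove the following for all $\tau,\alpha>0$, by induction on $\#S$.

**(A)** There is $c$ such that $\Sigma(u,x)\le c\operatorname{dist}(x,\mathcal K_S)$ for all $u\in\mathcal W(S,\tau)$ and $x\in X$.

**(B)** If $u_n\in\mathcal W(S,\tau)$, $M(u_n)\to A$ and $M(\alpha u_n)\to A'$, then $A\preceq A'$.

If $\#S=1$, a word is a single visit, and (A) holds with $c=1$. For (B), pass to a subsequence whose durations converge in $[0,\infty]$. If the limit is $0$ or $\infty$, then $A=A'$. Otherwise Lemma 3(i) and (iv) apply.

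Now let $\#S\ge2$, and assume (A) and (B) for all nonempty proper subsets of $S$.

*Step 1: blocks.* Call a word in $\mathcal W(S,\tau)$ a *block* if every mode of $S$ has total duration at least $\tau$ in it, and no proper prefix has this property. Every word in $\mathcal W(S,\tau)$ splits into blocks followed by a possibly empty remainder.

In the remainder, and in a block without its last visit, some mode has total duration below $\tau$. By (1), that mode is visited at most $n_0$ times there. Cutting at these visits splits each block or remainder into at most $2n_0+2$ *pieces*, each of which omits a mode of $S$.

It follows that
$$\text{(B) holds, with }A\sim A',\text{ if the }u_n\text{ have boundedly many blocks.}\tag{17}$$
To see this, pass to a subsequence along which the number of pieces and their omitted modes are fixed, and the matrices of all pieces and rescaled pieces converge. Apply the induction hypothesis to each piece with factor $\alpha$, and to each rescaled piece with factor $1/\alpha$. Then use Lemma 3(i).

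*Step 2: contraction.* Put $q=n_{\mathcal B}\,\#S+1$. We claim that there is $\gamma\in(0,1)$ such that
$$\|M(u)\|_S\le\gamma\quad\text{for every }u\in\mathcal W(S,\tau)\text{ made of }q\text{ blocks.}\tag{18}$$
Otherwise there are such words $u_n=u_{n,1}\cdots u_{n,q}$ with $\|M(u_n)\|_S\to1$. Take $\alpha=(n_0+1)\tau_0/\tau$. Along a subsequence, $M(u_n)$ converges, the first mode of each block $u_{n,j}$ does not depend on $n$, and $M(\alpha u_{n,j})\to U_j$.

Let $H_1=I$ and $H_{j+1}=U_jH_j$. By (17) and Lemma 3(ii), $\|H_{q+1}\|_S=1$. Hence $\|H_j\|_S=1$ for all $j$. By the choice of $q$, there are $i<j\le q$ such that $H_i\sim H_j$ and blocks $i$ and $j$ begin with the same mode. For $U=U_{j-1}\cdots U_i$ we have $UH_i\sim H_i$. Lemma 3(i) gives $U^mH_i\sim H_i$, and therefore
$$\|U^m\|_S\ge\|U^mH_i\|_S=1\quad\text{for all }m.$$

Let $v_n=\alpha(u_{n,i}\cdots u_{n,j-1})$. Pass to a subsequence with $\sum_n|M(v_n)-U|\le1/2$. Telescoping gives $|M(v_1\cdots v_m)-U^m|\le1/2$, so
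$$\|M(v_1\cdots v_m)\|_S\ge1/2\quad\text{for all }m.\tag{19}$$

The infinite concatenation $v_1v_2\cdots$ follows $\mathcal T$, because blocks $i$ and $j$ begin with the same mode. In each $v_n$, every mode of $S$ has some total duration $T\ge\alpha\tau$. Its number of visits is at most
$$n_0+\frac{T}{\alpha\tau}\le\frac{(n_0+1)T}{\alpha\tau}=\frac T{\tau_0}.$$
A run of the concatenation consists of whole words $v_n$ and at most two partial ones. Each partial word satisfies (1) with $\tau_0$, since $\alpha\tau\ge\tau_0$. The concatenation is therefore a signal in $\mathcal S(\tau_0,2n_0)$, and the modes it visits infinitely often are exactly those of $S$. By (16) and Lemma 2, $\|M(v_1\cdots v_m)\|_S\to0$. This contradicts (19) and proves (18).

*Step 3: proof of (A).* The distance to $\mathcal K_S$ is nonincreasing along a word in $\mathcal W(S,\tau)$. It dominates the distance to $\mathcal K_{S'}$ for every nonempty $S'\subset S$. Apply the induction hypothesis to the pieces. Each block or remainder then contributes to $\Sigma$ at most a constant times the distance to $\mathcal K_S$ at its start. By (18), after $j$ blocks this distance is at most $\gamma^{\lfloor j/q\rfloor}\operatorname{dist}(x,\mathcal K_S)$. Summing over $j$ proves (A).

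*Step 4: proof of (B).* By (17), we may assume that the number of blocks of $u_n$ tends to infinity. For each $j$, split $u_n$ after its first $j$ blocks, and split $\alpha u_n$ at the same visit. Along a diagonal subsequence, the matrices of all these parts converge. This gives
$$A=R_jA_j,\qquad A'=R_j'A_j',$$
where $A_j,A_j'$ are the limits for the first $j$ blocks. By (17), $A_j\sim A_j'$, and by (18), $\|A_j\|_S\to0$.

The matrix $R_j-I$ vanishes on $\mathcal K_S$ and has norm at most two, so $|A-A_j|\le2\|A_j\|_S$. Thus $A_j\to A$, and the range of $A$ lies in $\mathcal K_S$. For large $j$, Lemma 3(iii) gives $A\preceq A_j\preceq A_j'$. Since $R_j'$ fixes $\mathcal K_S$ pointwise,
$$A=R_j'A\preceq R_j'A_j'=A'.$$
This completes the induction.

*Step 5: conclusion.* Let $\sigma\in\mathcal S(\tau,n_0)$, and let $\rho(t)$ be the norm of the error of the unforced solution from $x(0)$. For this solution, (A) with $S=\mathcal P$ gives $\sum_lV(t_l)\le c|x(0)|$. If the last visit is infinite, we apply (A) after truncating it at a length large enough to preserve (1).

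By Lemma 1 and the finiteness of $\mathcal P$, we have $\rho(t)\le c\,\mathrm e^{-c'(t-t_l)}V(t_l)$ on the $l$th visit. Hence $\rho(t)\to0$, and $\rho$ satisfies the integral bound in (15). The arrivals add at most $4b$ to the error, as in the proof of Theorem 1. ∎

## VI. Examples

The following examples show how far the three theorems can be improved.

**Example 1 (the rate in Theorem 1).** Take a fixed cooperative graph on $N\ge2$ agents. Agent $N$ is a root, and agent $i<N$ listens to $1,\dots,i-1$ and $i+1$. Let $v_i=\sum_{m=i}^{N-1}(m-1)!$, so that $v_N=0$. Then $(Lv)_1=1$ and $(Lv)_N=0$. For $1<i<N$,
$$(Lv)_i\le(i-1)!-(i-1)(i-2)!=0.$$
Thus $Lv\le\gamma v$ entrywise, with $\gamma=1/(N-2)!$. Since $\mathrm e^{-tL}$ is nonnegative, the solution from $v$ satisfies $x(t)\ge\mathrm e^{-k_1\gamma t}v$.

Here $x_N=0$ and $\bar e=E^\top x$, so $|\bar e(t)|\ge x_1(t)/(N-1)$. The best rate in (13) that is valid for all networks of at most $N$ agents therefore lies between $k_1(24N)^{-N}$ and $k_1/(N-2)!$. These bounds differ by a factor $\mathrm e^{O(N)}$.

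**Example 2 (the exponents in Theorem 2).** A root leads a cooperative directed path of $r$ followers, so $\operatorname{rank}L=r$. Every $\tau\le1/k_1$ time units, all followers are replaced by a new path. Each newcomer starts at the state of the last departing follower plus $\Delta$. This reset is nonexpansive, and the quantity (5) equals $\Delta$.

Let the root be at zero, and let $y_l\ge0$ be the common state of the followers at $t_l$. Then $|\bar e(t_l)|=y_l$. With $\theta=k_1\tau$,
$$y_{l+1}=(1-\omega)y_l+\Delta,\qquad\omega=\mathrm e^{-\theta}\sum_{m\ge r}\frac{\theta^m}{m!}\le\frac{\theta^r}{r!}.$$
Hence $y_l\to\Delta/\omega\ge r!\,\theta^{-r}\Delta$. For $\Delta=0$, the decay rate is $-\ln(1-\omega)/\tau=O(k_1\theta^{r-1})$. Both powers of $\theta$ in (14) are therefore optimal.

If $\Delta>0$ and the $l$th visit instead lasts $1/(l+1)$, then $y_l\to\infty$. So Theorem 2 does not extend to arbitrary switching.

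For $r\ge2$, the first edge error after a reset is, up to the offset, the sum of all previous edge errors. The impulse $\Phi_l$ is then an unbounded function of the state. Thus $\Delta<\infty$ is strictly weaker than the impulse bound of [10].

**Example 3 (the scope of Theorem 3).** Let mode 1 be a cooperative directed cycle on three agents, and let mode 2 be the same cycle with one negative edge. The states do not jump. Here $\mathcal K_1=\operatorname{span}\mathbf 1$ and $\mathcal K_2=\{0\}$. By Theorem 1, no signal that switches from mode 1 to mode 2 gives GUPS.

However, a signal in $\mathcal S(\tau,n_0)$ either is eventually constant or has infinitely many visits to mode 2 of length at least $\tau/(n_0+1)$. By Proposition 2, each such visit reduces $|x|$ by a fixed factor. In both cases $\bar e(t)\to0$, so the hypothesis of Theorem 3 holds although $\Delta=\infty$.

Now let mode 2 be visited infinitely often, with total duration $1/(4k_1)$, and let $x(0)=R\mathbf 1$ with $R>0$. Mode 1 does not increase $|x-R\mathbf 1|$, and $|\dot x|\le2k_1R$ in mode 2. All states therefore stay at or above $R/2$, and the error on the negative edge is at least $R$ during every visit to mode 2. Thus Theorem 3 does not extend to arbitrary switching either.

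## VII. Conclusion

For signed OMAS of bounded size with nonexpansive resets, uniform practical stability is decided by the action of the resets on synchronized states. The criterion holds under every positive average dwell time, and under arbitrary switching when arrivals are independent. For finitely many modes and bounded independent arrivals, ultimate boundedness does not depend on the value of a positive minimum dwell time either. We leave open an efficient graph test for this last property, and its extension to state-dependent arrivals.
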